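# Minimax Regret for Replicable Reinforcement Learning via Forward-KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning algorithm is *ρ-replicable* if two runs that share a seed, but collect independent trajectories, deploy the same sequence of policies with probability at least $1-\rho$. Square-root regret bounds under this requirement are known for bandits. For Markov decision processes (MDPs), existing guarantees are of PAC type. We determine the minimax regret of replicable learning in episodic tabular MDPs with unknown transitions. With $S$ states, $A$ actions, horizon $H$ and $T\ge \mathrm{poly}(S,A,H)/\rho^2$ episodes, it is $SA^{3/4}\sqrt T/\rho$, up to logarithms and powers of $H$. The upper bound extends a recent self-bounding argument for forward-KL-regularized offline bandits to flow polytopes whose constraints are estimated. This argument controls the regularized occupancy measure in *ratio*, so we can replicate its logarithm without replicating the model. The lower bound holds for all adaptive algorithms and uses a majority vote among three runs.

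## 1 Introduction

Replicability (Impagliazzo et al., 2022) asks an algorithm to reproduce its result exactly when it is rerun on fresh data with the same seed. In sequential decision making, the result includes the decisions made while learning. Esfandiari et al. (2023) therefore require the entire sequence of decisions to be reproduced, and ask what this costs in regret.

**Table 1.** Guarantees for replicable decision making, omitting logarithms and powers of $H$. The third row is our explore-then-commit conversion of a PAC bound. Our bounds are shown for $T\ge\mathrm{poly}(S,A,H)/\rho^2$.

| Type | Work | Setting | What is replicated | Regret |
|---|---|---|---|---|
| Upper | Esfandiari et al. (2023); Komiyama et al. (2024) | Bandit | All actions | $A^{3/2}\sqrt T/\rho$ |
| Upper | Eaton et al. (2023) | MDP | Exploration and output | PAC bound only |
| Upper | Hopkins et al. (2025) | MDP | Final policy | $(S^2A/\rho^2)^{1/3}T^{2/3}$ |
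| Upper | **This work** | MDP | All policies | $SA^{3/4}\sqrt T/\rho$ |
| Lower | **This work** | MDP | All policies | $SA^{3/4}\sqrt T/\rho$ |

This cost has been studied closely for bandits (Komiyama et al., 2024; Bollini et al., 2026; Deb et al., 2026; Deb and Banerjee, 2026). Work on MDPs has focused on the sample complexity of returning one good policy (Karbasi et al., 2023; Eaton et al., 2023; Hopkins et al., 2025). Komiyama et al. (2024) name episodic reinforcement learning (RL) as a possible extension of their framework, but we know of no $\sqrt T$ bound for it. The following question is open **even for tabular MDPs**:

> *Can an agent attain $\sqrt T$ regret under unknown dynamics while replicating every policy it deploys?*

A bandit learner chooses how often each arm is sampled. In an MDP, visit frequencies depend on transitions that are themselves being estimated. Hopkins et al. (2025) obtain their sharp PAC bound by allowing exploration to differ between runs, which is not permitted here. This raises a second question:

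> *How does the cost of replicating exploration grow with the numbers of states and actions?*

We answer both with the rate $SA^{3/4}\sqrt T/\rho$. Compared with the unconstrained rate $\sqrt{SAT}$ (Azar et al., 2017), replicability costs a factor of $\sqrt S A^{1/4}/\rho$. Our algorithm, *Forward-KL Explore-Then-Commit* (FKL-ETC), explores with regularized occupancy measures and then commits to a randomized pessimistic plan.

**Notation.** Logarithms, products and ratios of vectors are coordinatewise. We write $\psi(u)=u-1-\log u$, and $D_\Phi$ for the Bregman divergence of $\Phi$. The symbol $\lesssim$ hides absolute constants that do not depend on the tuning constant $C$ of Section 3. The notation $\tilde O$ hides constants and powers of $\log(SAT/\rho)$.

### 1.1 Key Related Works

**Forward-KL regularization.** Our starting point is the analysis of offline bandits by Zhao, Ji, Zhao and Gu (2026). They express forward-KL-regularized suboptimality as a weighted sum of $\psi(\hat\pi/\pi^*)$. A Fenchel–Young self-bounding step then bounds this sum by the estimation error, weighted at the true optimum. We use their identity as a guarantee of multiplicative stability and extend their argument to estimated dynamics.

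**Replicable decision making.** Hopkins et al. (2025) return a replicable $\epsilon$-optimal policy from $\tilde O(\mathrm{poly}(H)S^2A/(\rho\epsilon)^2)$ samples. Our commitment stage adopts their idea of applying correlated sampling jointly across states. For bandits with gaps $\Delta_a$, Deb and Banerjee (2026) show that the worst-case cost exceeds $\rho^{-2}\sum_a1/\Delta_a$ by a factor of order $A$, up to logarithms. Our contribution concerns many states and unknown dynamics. Appendix A credits the other ingredients.

## 2 Preliminaries

The state space is a disjoint union of layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $S$ states in total. There are $A\ge2$ actions. Let $\mathcal X$ be the set of $m=SA$ state–action pairs, and let $\mathcal X_h$ be those in layer $h$.

Each visit to $x\in\mathcal X$ returns a fresh draw of a reward in $[0,1]$ and a state in the next layer. The reward has mean $r(x)$ and the next state has law $P(\cdot|x)$. Both are unknown, and $P=0$ on the last layer.

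Policies are Markov and may be randomized. Write $d^\pi$ for the occupancy measure of $\pi$, $V^\pi$ for its value, and $\pi^*$ for a deterministic optimal policy. Put
$$\Delta(\pi)=V^{\pi^*}-V^\pi=\sum_{s,a}d^\pi(s,a)\,[V^*(s)-Q^*(s,a)].$$
An algorithm chooses $\pi_t$ as a function of a seed $\omega$ and the earlier trajectories. Its regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta(\pi_t)$.

**Definition 2.1.** An algorithm is *ρ-replicable* if, on every MDP, two runs with the same seed and otherwise independent randomness produce the same $(\pi_1,\dots,\pi_T)$ with probability at least $1-\rho$.

**Lemma 2.2** (Correlated sampling; Angel and Spinka, 2019). *Fix a σ-finite measure on a standard Borel space. There are a random seed $\omega$ and a map $\mathrm{CS}$ such that, for all probability laws $\mu,\mu'$ with densities relative to that measure,*
$$\mathrm{CS}(\mu;\omega)\sim\mu,\qquad \Pr[\mathrm{CS}(\mu;\omega)\ne\mathrm{CS}(\mu';\omega)]\le2\,\mathrm{TV}(\mu,\mu').$$

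Each call to CS below uses its own independent part of the seed.

### 2.1 Regularized Flows

For a layered substochastic kernel $P'$ and a source $\nu\ge0$ on the states, define
$$\mathcal F(P',\nu)=\Big\{d\ge0:\ d(s):=\sum_ad(s,a)=\nu(s)+\sum_xP'(s|x)d(x)\ \text{ for all }s\Big\}.$$
Each policy $\pi$ generates one such *flow* through $d(s,a)=\pi(a|s)d(s)$. Each positive vector $y$ defines a policy $\pi_y(a|s)\propto y(s,a)$.

For a set $K\subseteq\mathcal X$ of *known* pairs, let $(r_K,P_K)$ equal $(r,P)$ on $K$ and zero elsewhere. Let $d_K^\pi$ be the flow of $\pi$ in $\mathcal F(P_K,\mathbf 1_{s_1})$. Thus $d_K^\pi(x)$ is the probability of visiting $x$ with all earlier pairs in $K$. The probability of leaving $K$ is $q_K(\pi)=\sum_{x\notin K}d_K^\pi(x)$.

To keep flows positive, we use the source $\nu_\kappa=\mathbf 1_{s_1}+\kappa\mathbf 1$, where $\kappa=\tau/(4S)$ and $\tau\in(0,1]$. The definitions and linearity in the source give three facts.

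- **(F1)** The flow of $\pi$ in $\mathcal F(P_K,\nu_\kappa)$ dominates $d^\pi_K$. The excess has mass at most $\tau/4$ per layer, so each layer has total mass at most 2.
- **(F2)** $V^\pi-Hq_K(\pi)\le\langle r_K,d^\pi_K\rangle\le V^\pi$.
- **(F3)** $d^\pi\ge d_K^\pi$, and the excess has mass at most $q_K(\pi)$ per layer.

Our regularizer is
$$\Phi(d)=\sum_x\big[-\log d(x)+m\,(d(x)\log d(x)-d(x))\big].$$
Up to affine terms, this is $m$ times the sum of the forward and reverse KL divergences between the uniform distribution and $d$. For $\gamma\ge0$, the *target flow* is
$$d^*=\operatorname*{argmax}_{d\in\mathcal F(P_K,\nu_\kappa)}\ \gamma\langle r_K,d\rangle-\Phi(d).\tag{1}$$
Throughout, $\ell=2\log(20mT/\rho)$ and $\Lambda=4mH\ell$.

**Lemma 2.3.** *The target is unique and positive. There is a function $U$ on the states such that*
$$\nabla\Phi(d^*)(s,a)=\gamma r_K(s,a)+(P_KU)(s,a)-U(s).\tag{2}$$
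*Moreover, every policy $\pi$ satisfies*
$$\sum_x\frac{d_K^\pi(x)}{d^*(x)}+\gamma\Delta(\pi_{d^*})\le\Lambda+\gamma\big(\Delta(\pi)+Hq_K(\pi)+H\tau/4\big).\tag{3}$$

## 3 Algorithms and Regret Upper Bounds

Let $C$ be a sufficiently large absolute constant. Set
$$B=\frac{C^2Sm^4H^9\ell^7}{\rho^2},\qquad n_k=2^k\lceil\rho^2B^2\rceil,\qquad \tau_k=\frac B{n_k},\qquad\kappa_k=\frac{\tau_k}{4S},$$
$$\gamma_0=0,\qquad\gamma_k=\frac{\rho\sqrt{n_k}}{CH^{9/2}\ell^{5/2}}\ \ (k\ge1),\qquad\sigma=\frac1{6H\sqrt\ell}.$$
These choices give $\tau_k\le1$ and $\gamma_k\tau_k\le1/(64H^2)$. Let $\bar k$ be the largest $k\ge0$ with $n_k\le T/(8H^5\sqrt A)$. If there is none, FKL-ETC plays a fixed policy throughout. Otherwise it runs Algorithms 1 and 2 in order. Proofs for this section are in Appendix B.

### 3.1 Algorithm for Exploration

The agent keeps a list $\Pi$ of policies with episode counts, and a weight $N(x)$ for each pair. The known set is always $K=\{x:N(x)>0\}$.

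The subroutine **Estimate** runs each $(\pi,n)\in\Pi$ for $n$ fresh episodes. For $x\in K$, it returns the empirical model $(\hat r(x),\hat P(\cdot|x))$ from the first $M(x)=\lceil N(x)/16\rceil$ visits. It returns zeros if $x\notin K$ or if $x$ has too few visits.

> **Algorithm 1 (Exploration).** Start with $\Pi$ empty and $N\equiv0$. For each *sweep* $k=0,\dots,\bar k$ and each $h=1,\dots,H$, perform *round* $(k,h)$:
>
> 1. Obtain $(\hat r,\hat P)$ from Estimate.
> 2. Compute $\hat d=\operatorname{argmax}_{d\in\mathcal F(\hat P,\nu_{\kappa_k})}\gamma_k\langle\hat r,d\rangle-\Phi(d)$.
> 3. Draw $\log y=\mathrm{CS}(\mathcal N(\log\hat d,\sigma^2I))$ and append $(\pi_y,n_k)$ to $\Pi$.
> 4. For each $x\in\mathcal X_h$ with $y(x)\ge\tau_k$, set $N(x)\leftarrow\max\{N(x),n_ky(x)\}$.

In round $(k,h)$, let $d^*$ be the target (1) for $\gamma_k$, $\kappa_k$ and the set $K$ at the start of the round. Call the round *accurate* if $\|\log y-\log d^*\|_\infty\le1/(2H)$. Define
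$$G_k(\pi)=4(\Lambda+\gamma_k\Delta(\pi)),\qquad\Gamma=49H^2\Lambda.$$

**Lemma 3.1** (Coverage). *Suppose all rounds before $(k,h)$ are accurate.*

*(a) At the start of round $(k,h)$, $\sum_{x\in K}d^*(x)/N(x)\le\Gamma/n_k$.*

*(b) If this round is accurate, then $\gamma_k\Delta(\pi_y)\le6\Lambda$, and $d^{\pi_y}(x)\ge y(x)/8$ whenever $y(x)\ge\tau_k$.*

*(c) If all of sweep $k$ is accurate, then at its end every $\pi$ satisfies*
$$q_K(\pi)\le H\tau_kG_k(\pi),\qquad\sum_{x\in K}\frac{d_K^\pi(x)}{N(x)}\le\frac{HG_k(\pi)}{n_k}.$$

Part (a) is a single-policy concentrability bound: the available data cover the next target. This is the coverage needed for the next lemma.

**Lemma 3.2** (Stability). *Condition on a history in which all earlier rounds are accurate. With probability at least $1-6me^{-\ell}$,*
$$\|\log\hat d-\log d^*\|_2\le\alpha:=\frac{\rho}{100H^2\ell^{3/2}}.$$

### 3.2 Algorithm for Commitment

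Keep the final $K$ and $N$. Put $\beta=32H\sqrt S/\rho$. Let $\lambda(x)=\beta/\sqrt{N(x)}$ on $K$ and $\lambda(x)=1/T$ elsewhere.

Given a model $(r',P')$ and independent standard Gumbel variables $\xi(x)$, compute backwards through the layers
$$Q(x)=r'(x)+(P'\bar W)(x)+\lambda(x)(\xi(x)-2\ell),$$
$$W(s)=\max_aQ(s,a),\qquad\pi(s)=\operatorname*{argmax}_aQ(s,a),$$
where $\bar W$ is $W$ clipped to $[0,H]$. Let $\mathcal G(r',P')$ be the joint law of $(\pi,W)$. It has a density relative to counting measure times Lebesgue measure.

> **Algorithm 2 (Commitment).** Call Estimate once more. Draw $(\pi,W)=\mathrm{CS}(\mathcal G(\hat r,\hat P))$ and play $\pi$ in all remaining episodes.

**Lemma 3.3.** *Condition on an exploration history with all rounds accurate, and let $n=n_{\bar k}$.*

*(a) The output differs from $\mathrm{CS}(\mathcal G(r_K,P_K))$, computed with the same seed, with probability at most $\rho/5+me^{-\ell}$.*

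*(b) With probability at least $1-5me^{-\ell}$,*
$$\Delta(\pi)=\tilde O\Big(\frac{H^{5/2}S\sqrt A}{\rho\sqrt n}+\frac{H^3mB}{n}+\frac HT\Big).$$

**Theorem 3.4.** *For every $\rho\in(0,1)$ and $T\ge1$, FKL-ETC is ρ-replicable. On every MDP,*
$$\mathrm{Reg}(T)=\tilde O\Big(\frac{H^5SA^{3/4}\sqrt T}{\rho}+\frac{H^{24}(SA)^{10}}{\rho^2}\Big).$$

**Remark 3.5.** Ignoring $H$, exploring for $n$ episodes costs $SA\sqrt n/\rho$. Committing then costs $TS\sqrt A/(\rho\sqrt n)$. The two balance at $n=T/\sqrt A$. Compared with committing to the policy of Hopkins et al. (2025), this lowers the exponent of $T$ from $2/3$ to $1/2$ and also replicates the exploration.

**Remark 3.6.** The theorem also holds if deployed policies must be deterministic. Before each episode, use fresh seed bits to draw one action per state from the current policy. The law of a single run is unchanged, and our proof compares each run separately with a reference run.

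## 4 Minimax Lower Bounds

**Theorem 4.1.** *Let $\rho\le1/10$, $H\ge2$, $S\ge4H$, $A\ge2$ and $T\ge S^2A^{5/2}/\rho^2$. For every ρ-replicable algorithm, there is an MDP on which*
$$\mathrm{Reg}(T)\gtrsim\frac{HSA^{3/4}\sqrt T}{\rho}.$$

Theorems 3.4 and 4.1 therefore match in $S$, $A$, $T$ and $\rho$, up to logarithms, once $T\ge\mathrm{poly}(S,A,H)/\rho^2$.

**Two scales of gaps.** The proof, in Appendix C, uses about $SA$ poor actions with gaps of order $\sqrt A\,\epsilon$. It also uses about $S$ good actions with advantages of order $\epsilon$. Low regret requires sampling the poor actions rarely and the good ones often. Replicability limits how quickly that decision can vary with the mean, on both scales.

## 5 Technical Overview

### 5.1 Limitations of Standard Approaches

This subsection is motivation and is not used in the proofs.

Replicating $j$ numbers through Gaussian noise inflates their errors by about $\sqrt j/\rho$. A transition model has up to $S^2A$ entries, so replicating it is expensive. Optimistic methods with doubling counts can update their plan about $SA\log T$ times, and every update spends part of the budget $\rho$.

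We release only $SA$ numbers, and do so $O(H\log T)$ times. Their errors must be multiplicative, because a small additive error can erase the flow to a rare pair. Converting a Euclidean strong-convexity bound into a ratio bound would cost a division by the smallest flow, which can be of order $1/n$. The forward-KL term avoids this division because its Bregman divergence is already a function of ratios.

### 5.2 The Key Technique

The following lemma extends the self-bounding argument of Zhao et al. (2026). In their setting the feasible set is fixed. Here $d^*$ is generally infeasible for the empirical problem, so we compare with the flow that its policy generates in the empirical model.

**Lemma 5.1.** *Take $d^*$ and $U$ from Lemma 2.3. For any model $(\hat r,\hat P)$, let $\hat d$ maximize $\gamma\langle\hat r,d\rangle-\Phi(d)$ over $\mathcal F(\hat P,\nu_\kappa)$. Let $\tilde d$ be the flow of $\pi_{d^*}$ in that polytope. Define*
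$$g=\gamma(\hat r-r_K)+(\hat P-P_K)U,\qquad Z=4\sum_x\frac{d^*(x)^2g(x)^2}{1+md^*(x)}.$$
*If $Z\le1/4$, then*
$$\sum_x\psi\Big(\frac{\hat d(x)}{d^*(x)}\Big)\le D_\Phi(\hat d,d^*)\le3D_\Phi(\tilde d,d^*)+2Z.$$

*Proof.* For positive $d$, put $u=d/d^*$ and $\chi(u)=u\log u-u+1$. Then
$$D_\Phi(d,d^*)=\sum_x\big[\psi(u_x)+md^*(x)\chi(u_x)\big],\tag{4}$$
which gives the first inequality.

Both $\psi(u)$ and $\chi(u)$ are at least $t-\log(1+t)$, where $t=|u-1|$. For $u\ge1$, the first equals this quantity and $\chi'\ge\psi'$. For $u<1$, both are at least $t^2/2$.

For $t\ge0$ and $0\le z\le1/2$, the Fenchel–Young inequality gives
$$zt\le[t-\log(1+t)]+[-z-\log(1-z)]\le[t-\log(1+t)]+z^2.$$
Set $w=1+md^*$ and $z=2d^*|g|/w$. Since $\sum_xw_xz_x^2=Z\le1/4$, every $z_x$ is at most $1/2$. Summing with weights $w_x$ yields
$$2|\langle g,d-d^*\rangle|\le D_\Phi(d,d^*)+Z.\tag{5}$$

By (2), $\gamma\hat r(s,a)=\nabla\Phi(d^*)(s,a)+g(s,a)+U(s)-(\hat PU)(s,a)$. The last two terms have inner product $\langle\nu_\kappa,U\rangle$ with every $d\in\mathcal F(\hat P,\nu_\kappa)$. On this polytope, therefore,
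$$\gamma\langle\hat r,d\rangle-\Phi(d)=\text{const}+\langle g,d-d^*\rangle-D_\Phi(d,d^*).$$
Write $\hat D=D_\Phi(\hat d,d^*)$ and $\tilde D=D_\Phi(\tilde d,d^*)$. Optimality of $\hat d$ and two uses of (5) give
$$\hat D\le\tilde D+\langle g,\hat d-d^*\rangle-\langle g,\tilde d-d^*\rangle\le\tilde D+\tfrac12(\hat D+Z)+\tfrac12(\tilde D+Z).$$
Rearranging proves the claim. ∎

Both $d^*$ and $U$ are fixed before the round's data are drawn, so scalar concentration suffices. The reverse-KL term supplies the denominator $md^*(x)$ in $Z$. It turns the main error into a multiple of $m^{-1}\sum_xd^*(x)/N(x)$, which cancels the factor $m$ in Lemma 3.1(a).

Zhao et al. use pessimism to stay in the domain of the conjugate. Our errors have both signs, and the condition $Z\le1/4$ plays that role.

## 6 Conclusion, Limitations, and Future Work

The minimax regret of replicable tabular RL is $SA^{3/4}\sqrt T/\rho$ for large $T$, up to logarithms and powers of $H$. Three **limitations** remain. (i) The leading terms of our bounds differ by $H^4$. (ii) The additive term in Theorem 3.4 is a large polynomial, so we do not determine the rate for small $T$. (iii) We give no polynomial-time implementation of the high-dimensional correlated sampling. The most sample-efficient algorithm of Hopkins et al. (2025) is also computationally inefficient.

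## A Additional Related Works

**Exploration and planning.** The covering property (3) is in the tradition of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Logarithmic designs and layerwise covers for MDPs appear in Zhang et al. (2022), Li et al. (2023) and Qian et al. (2024). Known-set truncation goes back to Kearns and Singh (2002). Bubeck et al. (2018) combine entropy with a log-barrier. Algorithm 2 combines pessimistic value iteration (Jin et al., 2021) with Gumbel perturbations, as used in dynamic discrete choice (Rust, 1987).

**Replicability tools.** The use of correlated sampling follows Ghazi et al. (2021) and Bun et al. (2023). Our lower bound builds on the derivative argument of Impagliazzo et al. (2022) for one coin. Summing derivatives across coordinates is in the spirit of fingerprinting (Bun et al., 2014).

## B Missing Proofs in Sections 2 and 3

### B.1 Proof of Lemma 2.3

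The polytope is compact and contains a positive flow. The regularizer is strictly convex and diverges as any coordinate tends to zero. Hence $d^*$ is unique and positive, and (2) is the Lagrange condition.

We will use
$$m|\log t|\le m\log(2m)+1/t\qquad(0<t\le2).\tag{6}$$
For $t\le1$ this follows from $\log(1/(mt))\le1/(mt)$, and for $t\ge1$ it is immediate.

Let $d$ be the flow of $\pi$ in $\mathcal F(P_K,\nu_\kappa)$. By (2), $\langle\gamma r_K-\nabla\Phi(d^*),d-d^*\rangle=0$. Since $\nabla\Phi(d^*)=-1/d^*+m\log d^*$,
$$\sum_x\frac{d(x)}{d^*(x)}=\gamma\langle r_K,d^*-d\rangle+m+m\langle\log d^*,d\rangle-m\langle\log d^*,d^*\rangle.$$
By (F1) and (6), the last three terms sum to at most $2m+2mH\log(4m)\le\Lambda$. Facts (F1) and (F2) also give
$$d\ge d_K^\pi,\qquad\langle r_K,d\rangle\ge V^\pi-Hq_K(\pi),\qquad\langle r_K,d^*\rangle\le V^{\pi_{d^*}}+H\tau/4.$$
Substituting proves (3). ∎

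### B.2 Proof of Lemma 3.1

We use induction over rounds. First we claim that, at the start of round $(k,h)$,
$$\sum_x\frac{d_K^\pi(x)}{d^*(x)}+\gamma_k\Delta(\pi_{d^*})\le\frac{G_k(\pi)}2\quad\text{for all }\pi.\tag{7}$$
For $k=0$ this follows from (3). For $k\ge1$, the set $K$ only grows, so part (c) for sweep $k-1$ gives $q_K(\pi)\le2H\tau_kG_k(\pi)$. Since $\gamma_k\tau_k\le1/(64H^2)$, the right side of (3) is at most $G_k/4+G_k/32+1\le G_k/2$. This proves (7). Taking $\pi=\pi^*$ gives
$$\gamma_k\Delta(\pi_{d^*})\le2\Lambda.\tag{8}$$

*Part (b).* Accuracy implies $\pi_y/\pi_{d^*}\in[e^{-1/H},e^{1/H}]$. The true occupancy measures of these policies therefore agree within a factor $e$. Since $\Delta$ is a nonnegative linear function of the occupancy measure, (8) gives $\gamma_k\Delta(\pi_y)\le6\Lambda$. If $y(x)\ge\tau_k$, then (F1) and (F3) give
$$d^{\pi_y}(x)\ge e^{-1}\big(d^*(x)-\tau_k/4\big)\ge e^{-1}(e^{-1/2}-1/4)\,y(x)\ge y(x)/8.$$

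*Part (c).* After an accurate round $(k,h)$, each $x\in\mathcal X_h$ satisfies $\max\{N(x),B\}\ge n_ky(x)\ge n_kd^*(x)/2$. By (7),
$$\sum_{x\in\mathcal X_h}\frac{d_K^\pi(x)}{\max\{N(x),B\}}\le\frac{G_k(\pi)}{n_k}.\tag{9}$$
The numerator depends only on the part of $K$ in layers before $h$. That part does not change during the rest of the sweep, so (9) remains valid throughout it. We have $N\ge B$ on $K$ and $N=0$ off $K$. Summing (9) over layers, separately on and off $K$, proves (c).

*Part (a).* Layers before $h$ satisfy (9). If $k=0$, the remaining layers contain no known pair. If $k\ge1$, let $K'$ be the known set after sweep $k-1$. For $j\ge h$, combine $d_K^\pi\le d^\pi$, fact (F3) for $K'$, and (9) for sweep $k-1$:
$$\sum_{x\in K\cap\mathcal X_j}\frac{d_K^\pi(x)}{N(x)}\le\frac{G_{k-1}(\pi)}{n_{k-1}}+\frac{q_{K'}(\pi)}B\le\frac{4HG_k(\pi)}{n_k}.$$
Sum over all layers with $\pi=\pi_{d^*}$, for which (8) gives $G_k\le12\Lambda$. The total is at most $48H^2\Lambda/n_k$. By (F1), replacing $d_K^\pi$ with $d^*$ adds at most $H\tau_k/(4B)=H/(4n_k)$. ∎

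### B.3 Proof of Lemma 3.2

**Sampling convention.** Within a call to Estimate, attach an independent i.i.d. sequence of outcomes to each pair. Let its $i$-th visit reveal the $i$-th outcome. We analyze the averages of the first $M(x)$ outcomes, whether or not they are all revealed.

By Lemma 3.1(b), the entry of $\Pi$ that set $N(x)$ produces a binomial number of visits to $x$ with mean at least $N(x)/8$. Chernoff's bound shows that there are fewer than $M(x)$ visits with probability at most $e^{-B/64}\le e^{-\ell}$. Our averages therefore equal the algorithm's estimates except with probability $me^{-\ell}$.

Drop the subscript $k$. By Lemma 3.1(a), $d^*(x)/M(x)\le b:=16\Gamma/n$ on $K$. Put
$$\theta=\frac{b\ell}{\kappa}=\frac{64S\Gamma\ell}B\lesssim\frac{\rho^2}{C^2m^3H^6\ell^5}.$$
We bound the two terms in Lemma 5.1, using the inequalities of Appendix D.

**Step 1: the flow error.** Let $e(s)=\sum_xd^*(x)(\hat P-P_K)(s|x)$. It is a sum of independent centered terms bounded by $b$, with total variance at most $b\,d^*(s)$. Since $d^*(s)\ge\kappa$, Bernstein's inequality gives $|e(s)|\le3\sqrt\theta\,d^*(s)$ for all $s$, except with probability $2Se^{-\ell}$.

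We have $\nu_\kappa(s)+\sum_x\hat P(s|x)d^*(x)=d^*(s)+e(s)$. Induction over layers then gives
$$(1-3\sqrt\theta)^H\le\tilde d/d^*\le(1+3\sqrt\theta)^H.$$
Thus $|\tilde d/d^*-1|\le6H\sqrt\theta\le1/2$. On this range, $\psi(u)$ and $\chi(u)$ are at most $(u-1)^2$. Using (4) and $m\ge H$,
$$D_\Phi(\tilde d,d^*)\le36H^2\theta\cdot3mH\lesssim\alpha^2/C^2.$$

**Step 2: the multiplier.** Let $p_s$ be the flow of $\pi_{d^*}$ in $\mathcal F(P_K,\mathbf 1_s)$. Its mass is at most $H$, and induction over layers gives $d^*(s)p_s\le d^*$. Unrolling (2) under $\pi_{d^*}$ gives $U=U_1+U_2$, where
$$U_1(s)=\gamma\langle p_s,r_K\rangle,\qquad U_2(s)=\langle p_s,1/d^*-m\log d^*\rangle.$$
By (6) and $d^*(s)\le2$,
$$|U_2(s)|\le\frac{2m}{d^*(s)}+mH\log(2m)\le\frac\Lambda{d^*(s)}.$$
Split $g=g_1+g_2$, with $g_1=\gamma(\hat r-r_K)+(\hat P-P_K)U_1$ and $g_2=(\hat P-P_K)U_2$. Both vanish off $K$.

**Step 3: the main error.** For $x\in K$, $g_1(x)$ is a centered average of $M(x)$ variables in $[0,\gamma H]$. Hoeffding's inequality gives $g_1(x)^2\le8\gamma^2H^2\ell/N(x)$ on $K$, except with probability $2me^{-\ell}$. By Lemma 3.1(a),
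$$\sum_x\frac{d^*(x)^2g_1(x)^2}{1+md^*(x)}\le\frac{8\gamma^2H^2\ell}m\sum_{x\in K}\frac{d^*(x)}{N(x)}\lesssim\frac{\gamma^2H^5\ell^2}n\lesssim\frac{\alpha^2}{C^2}.$$

**Step 4: the remaining error.** The variable $d^*(x)g_2(x)$ is a sum of independent centered terms bounded by $2b\Lambda/\kappa$. Its variance is at most
$$v_x=b\,d^*(x)\sum_sP_K(s|x)\frac{\Lambda^2}{d^*(s)^2}.$$
The flow equations give $\sum_xv_x\le b\Lambda^2\sum_s1/d^*(s)\le Sb\Lambda^2/\kappa$. By Bernstein's inequality, except with probability $2me^{-\ell}$,
$$\sum_xd^*(x)^2g_2(x)^2\le4S\Lambda^2\theta+8m\Lambda^2\theta^2\lesssim m^3H^2\ell^2\theta\lesssim\alpha^2/C^2.$$

**Conclusion.** Since $2S\le m$, the failure probabilities sum to at most $6me^{-\ell}$. For $C$ large, $Z\le1/4$ and Lemma 5.1 gives $\sum_x\psi(\hat d(x)/d^*(x))\le\alpha^2/3$. If $\psi(u)\le1/3$, then $\log u\ge-1$, and on that range $\psi(u)\ge(\log u)^2/3$. The lemma follows. ∎

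### B.4 Proof of Lemma 3.3

Use the sampling convention of Appendix B.3. For fixed $W$, define
$$\delta(x)=\frac{(\hat r-r_K)(x)+((\hat P-P_K)\bar W)(x)}{\lambda(x)}.$$
This variable is centered and vanishes off $K$. On $K$, Hoeffding's lemma gives
$$\mathbb Ee^{\delta(x)}\le\exp\Big(\frac{(H+1)^2}{8M(x)\lambda(x)^2}\Big)\le e^{8H^2/\beta^2}.$$
Hence $\mathbb E\psi(e^{\delta(x)})\le16H^2/\beta^2$ for every $x$.

*Part (a).* Given $W$ on later layers, the pairs $(\pi(s),W(s))$ in one layer are independent. The chain rule and Lemma D.1 give
$$\mathrm{KL}\big(\mathcal G(r_K,P_K)\,\|\,\mathcal G(\hat r,\hat P)\big)=\mathbb E_W\sum_{s,a}p(a|s)\,\psi(e^{\delta(s,a)}).$$
Here $W$ is drawn under $\mathcal G(r_K,P_K)$, and $p(\cdot|s)$ is the conditional law of $\pi(s)$ given later layers under that same distribution. Neither depends on the new data. The expected divergence is therefore at most $16SH^2/\beta^2=\rho^2/64$.

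By Lemma 2.2 and the inequalities of Pinsker and Jensen, the disagreement probability is at most $2\sqrt{\rho^2/128}\le\rho/5$. A shortage of visits adds at most $me^{-\ell}$.

*Part (b).* Given the data, the output has law $\mathcal G(\hat r,\hat P)$. We may therefore analyze the recursion with independent Gumbel variables.

The values $\bar W$ on layer $h+1$ are independent of the outcome sequences attached to layer $h$. Hoeffding's inequality gives $\Pr[|\delta(x)|>\ell]\le2e^{-\ell}$. Also $\Pr[|\xi(x)|>\ell]\le2e^{-\ell}$. Except with probability $5me^{-\ell}$, all visit counts suffice and
$$-4\ell\lambda\le Q-r_K-P_K\bar W\le0.$$

By backward induction, the upper bound gives $W(s)\le\bar W(s)\le V^\pi(s)$. Unrolling the lower bound along $\pi^*$ gives $\bar W(s_1)\ge\langle d_K^{\pi^*},r_K-4\ell\lambda\rangle$. Now use (F2), Cauchy–Schwarz and Lemma 3.1(c), with $G_{\bar k}(\pi^*)=4\Lambda$:
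$$\Delta(\pi)\le Hq_K(\pi^*)+4\ell\langle d_K^{\pi^*},\lambda\rangle\le\frac{4H^2\Lambda B}n+\frac{4\ell H}T+4\ell\beta\sqrt{\frac{4H^2\Lambda}n}.\qquad∎$$

### B.5 Proof of Theorem 3.4

If $\bar k$ does not exist, the algorithm is trivially replicable. Its regret is at most $HT\le8H^6\sqrt A\,n_0$, which is within the additive term.

Otherwise let $n=n_{\bar k}$, so that $n\asymp T/(H^5\sqrt A)$. A call to Estimate in sweep $k$ uses at most $2Hn_k$ episodes. All calls, including the last, use at most $6H^2n\le T$ episodes. The number of rounds $J=H(\bar k+1)$ satisfies $J\le H\ell$ and
$$8m(J+1)e^{-\ell}\le\frac{\rho}{25T}.\tag{10}$$

**Accuracy.** In each round, all Gaussian perturbations are at most $1/(4H)$ in absolute value, except with probability $2me^{-\ell}$. Call a round *successful* if this event and the event of Lemma 3.2 both hold. A successful round is accurate. Thus all rounds are successful except with probability $8mJe^{-\ell}$.

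**Replicability.** Define a reference run that uses $d^*$ in place of $\hat d$, and $\mathcal G(r_K,P_K)$ in place of $\mathcal G(\hat r,\hat P)$. Its policy sequence depends only on the MDP and the seed.

Suppose an actual run agrees with the reference so far and the event of Lemma 3.2 holds. The two Gaussians in the current round are within total variation $\alpha/(2\sigma)$. The seed for this round is fresh, so the two values of $y$ differ with probability at most $\alpha/\sigma\le\rho/(16H\ell)$.

By (10) and Lemma 3.3(a), an actual run differs from the reference with probability at most $\rho/25+\rho/16+\rho/5<\rho/2$. A union bound over two runs proves replicability.

**Regret.** By (10), unsuccessful rounds and failure of Lemma 3.3(b) contribute at most $H$ to the expected regret. Otherwise, Lemma 3.1(b) bounds the regret of a call to Estimate during or just after sweep $k$ by
$$H^2n_0+H\sum_{j=1}^k\frac{6\Lambda n_j}{\gamma_j}=H^2n_0+\tilde O\Big(\frac{H^{13/2}m\sqrt{n_k}}\rho\Big).$$
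Sum over the calls and add $T$ times the bound of Lemma 3.3(b):
$$\mathrm{Reg}(T)=\tilde O\Big(\frac{H^{15/2}SA\sqrt n}\rho+\frac{H^{5/2}S\sqrt A\,T}{\rho\sqrt n}+H^3n_0+\frac{H^3mBT}n\Big).$$
Substituting $n\asymp T/(H^5\sqrt A)$ and the values of $B$ and $n_0$ completes the proof. ∎

## C Missing Proofs in Section 4

**Instances.** Let $L=S-2H+3\ge S/2$ and $A'=A-1$. The initial state pays zero and moves uniformly to one of $L$ states, whatever the action. At such a state, pair $x$ pays a Bernoulli$(\mu_x)$ reward. Two deterministic chains repeat this reward in all later layers. An episode thus reveals one Bernoulli outcome and earns $H-1$ times that outcome.

Action 0 has mean $1/2$ in each of the $L$ states. Let $\mathcal Y$ be the remaining $LA'$ pairs, whose means will lie in $[1/4,3/4]$. For a policy sequence $\boldsymbol\pi$, define $n_{\boldsymbol\pi}(s,a)=L^{-1}\sum_t\pi_t(a|s)$. Set
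$$\epsilon=\frac{L(A')^{3/4}}{120\rho\sqrt T},\qquad\eta=\sqrt{A'}\,\epsilon,\qquad M=\frac T{4L(A')^{3/2}}=\frac L{(240\rho\epsilon)^2}.$$
The assumption on $T$ ensures $\epsilon\le\eta\le1/4$.

**Step 1: a derivative bound.** Fix the seed. There are finitely many observation sequences, and hence finitely many possible policy sequences. The probability $p_\mu(\boldsymbol\pi)$ of each is a polynomial in $\mu$.

Consider the nonadaptive experiment that plays $\boldsymbol\pi$. In it, $p_\mu(\boldsymbol\pi)$ is the probability of a fixed event, namely that the algorithm would choose $\boldsymbol\pi$ when fed the observations. On $[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le\frac{16}3(u-v)^2$. Pinsker's inequality gives
$$|p_\mu(\boldsymbol\pi)-p_{\mu'}(\boldsymbol\pi)|\le2\Big(\sum_xn_{\boldsymbol\pi}(x)(\mu_x-\mu'_x)^2\Big)^{1/2}.$$
If $n_{\boldsymbol\pi}\le M$ on $I\subseteq\mathcal Y$, differentiating in direction $\mathbf 1_I$ yields
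$$\Big|\sum_{x\in I}\partial_xp_\mu(\boldsymbol\pi)\Big|\le2\sqrt{M|I|}.\tag{11}$$

**Step 2: the majority of three runs.** Let $F(p)=3p^2-2p^3$ and define
$$c_x(\mu)=\mathbb E_\omega\sum_{\boldsymbol\pi}F(p_\mu(\boldsymbol\pi))\,\mathbf 1\{n_{\boldsymbol\pi}(x)\le M\}.$$
This is the probability that at least two of three runs with a common seed agree on a sequence with $n_{\boldsymbol\pi}(x)\le M$. If the first two runs agree, their sequence is the majority. Therefore
$$\big|c_x(\mu)-\Pr\nolimits_\mu[n_{\boldsymbol\pi}(x)\le M]\big|\le\rho.\tag{12}$$

Replicability says that $\mathbb E_\omega\sum_{\boldsymbol\pi}p_\mu(1-p_\mu)\le\rho$, and $F'(p)=6p(1-p)$. We may differentiate under the expectation because the degrees and coefficients are bounded uniformly in $\omega$. For any $I\subseteq\mathcal Y$, apply (11) to $\{x\in I:n_{\boldsymbol\pi}(x)\le M\}$, separately for each $\boldsymbol\pi$. This gives
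$$\Big|\sum_{x\in I}\partial_xc_x(\mu)\Big|\le12\rho\sqrt{M|I|}.\tag{13}$$

**Step 3: a prior with two scales.** Draw the $\mu_x$ independently from the following mixture.

| Component | Mass |
|---|---|
| Atom at $1/2-\eta$ | $1/4$ |
| Uniform on $(1/2-\eta,\,1/2)$ | $3/4-1/(2A')\ge1/4$ |
| Uniform on $(1/2,\,1/2+\epsilon)$ | $1/(4A')$ |
| Atom at $1/2+\epsilon$ | $1/(4A')$ |

Let $f(t)=(LA')^{-1}\sum_x\mathbb E\,c_x(t,\mu_{-x})$, where coordinate $x$ is set to $t$. Take either interval $(u,v)$, with mass $p$. The fundamental theorem of calculus, (13) and Jensen's inequality give
$$\frac{LA'p}{v-u}\,|f(v)-f(u)|=\Big|\mathbb E\sum_{x:\,\mu_x\in(u,v)}\partial_xc_x(\mu)\Big|\le12\rho\sqrt{MLA'p}.$$
Adding the bounds for the two intervals,
$$f(\tfrac12-\eta)-f(\tfrac12+\epsilon)\le24\rho\eta\sqrt{\frac M{LA'}}+24\rho\epsilon\sqrt{\frac ML}=\frac15.\tag{14}$$

**Step 4: regret.** Let $R$ be the Bayes regret divided by $H-1$. A pair at the lower atom has gap at least $\eta$. It contributes at least $\eta M$ whenever $n_{\boldsymbol\pi}(x)>M$. By (12) and $LA'\eta M=\epsilon T/4$,
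$$R\ge\frac{\epsilon T}{16}\big(1-\rho-f(\tfrac12-\eta)\big).\tag{15}$$

Next, let $E_x$ be the event that $x$ is at the upper atom, no other action in its state has mean above $1/2$, and $n_{\boldsymbol\pi}(x)\le M$. Some other action exceeds $1/2$ with probability at most $1/2$. Hence
$$\Pr[E_x]\ge\frac1{4A'}\Big(\Pr\big[n_{\boldsymbol\pi}(x)\le M\mid\mu_x=\tfrac12+\epsilon\big]-\frac12\Big).$$
The events $E_x$ for one state are disjoint. On $E_x$, that state contributes at least $\epsilon(T/L-M)\ge\epsilon T/(2L)$. Summing and using (12),
$$R\ge\frac{\epsilon T}8\big(f(\tfrac12+\epsilon)-\rho-\tfrac12\big).\tag{16}$$

By (14), the parenthesized factors in (15) and (16) sum to at least $1/2-2\rho-1/5\ge1/10$. One of them is at least $1/20$, so $R\ge\epsilon T/320$. Some instance therefore has regret at least
$$(H-1)\frac{\epsilon T}{320}\gtrsim\frac{HSA^{3/4}\sqrt T}\rho.\qquad∎$$

## D Technical Tools

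**Concentration.** We use the following standard bounds.

- *Hoeffding.* An average of $M$ independent variables in $[0,c]$ deviates from its mean by more than $c\sqrt{\ell/(2M)}$ with probability at most $2e^{-\ell}$. The centered average $X$ satisfies $\mathbb Ee^{tX}\le e^{t^2c^2/(8M)}$.
- *Bernstein.* A sum of independent centered variables bounded by $c$, with total variance at most $v$, exceeds $\sqrt{2v\ell}+c\ell$ in absolute value with probability at most $2e^{-\ell}$.
- *Chernoff.* A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Lemma D.1.** *Let $\xi_a$ be independent standard Gumbel variables and let $\lambda_a>0$. Let $\mathsf P$ be the joint law of the maximizer and maximum of $q_a+\lambda_a\xi_a$. Let $\mathsf P'$ be the same law with each $q_a$ replaced by $q_a+\lambda_a\delta_a$. If $p_a$ is the probability that $a$ is the maximizer under $\mathsf P$, then*
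$$\mathrm{KL}(\mathsf P\|\mathsf P')=\sum_ap_a\,\psi(e^{\delta_a}).$$

*Proof.* Put $E_a(v)=e^{-(v-q_a)/\lambda_a}$. Under $\mathsf P$, the maximum has distribution function $F(v)=\exp(-\sum_bE_b(v))$. The joint density is $\lambda_a^{-1}E_a(v)F(v)$. Under $\mathsf P'$, each $E_a$ is multiplied by $e^{\delta_a}$. Thus
$$\log\frac{d\mathsf P}{d\mathsf P'}(a,v)=-\delta_a+\sum_b(e^{\delta_b}-1)E_b(v).$$
The product $E_bF$ vanishes at both ends of the real line. Integration by parts gives $\int E_b\,dF=\int\lambda_b^{-1}E_bF\,dv=p_b$. Taking expectations under $\mathsf P$ proves the identity. ∎
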